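\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\dist}{dist}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathrm{PP}^{\gamma}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}

\title{The Price of Clairvoyance:\\ Tight Bounds for Approximating the Proximal Point Method}
\author{Claude}
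\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient calls it takes to reproduce the iterates of the \emph{Proximal Point method} (PP) on an $L$-smooth convex/concave problem. For every step-size $\gamma\ge 1/(2L)$, computing the $T$-th iterate within distance $\epsilon\le R/30$ takes
\[
\Theta\Big(\gamma LT\,\log\Big(2+\frac{R}{\epsilon\sqrt T}\Big)\Big)
\]
calls, where $R$ is the initial distance to a solution. The horizon appears in the denominator of the logarithm, while the usual error-propagation analysis puts it in the numerator. For $\gamma=1/(2L)$ the bound is attained by a warm-started version of the \emph{Clairvoyant Extra-Gradient} method of Cevher et al.~\cite{CPSS23}: seven calls per step on average reproduce the whole trajectory within $R/(3\sqrt T)$, and each further call per step halves this bound. The lower bound holds for all randomized algorithms, even without constraints.
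\end{abstract}

\section{Introduction}
Let $\D_1,\D_2$ be closed convex sets and let $f$ be a smooth convex/concave function. We study the problem
\begin{equation}\label{eq:minmax}
\min_{x\in\D_1}\max_{y\in\D_2}f(x,y).
\end{equation}
Write $\D=\D_1\times\D_2$ and $F=(\nabla_xf,-\nabla_yf)$. From an initial point $p_0=z_0$, the \emph{Proximal Point method}~\cite{R76} generates the sequence
\begin{equation}\label{eq:PP}\tag{PP}
p_{t+1}=\big[p_t-\gamma F(p_{t+1})\big]_\D .
\end{equation}
The update is implicit, and explicit methods such as \emph{Extra-Gradient} (EG)~\cite{K76,N04} are commonly explained as approximations of it.

Cevher et al.~\cite{CPSS23} took this explanation literally. If $F$ is $L$-Lipschitz and $\gamma=1/(2L)$, then $w\mapsto[z_t-\gamma F(w)]_\D$ is a contraction. Their \emph{Clairvoyant Extra-Gradient} method (CEG) obtains $z_{t+1}$ by iterating this map $\Theta(\log T)$ times from $z_t$. As a solver for Problem~\eqref{eq:minmax}, (CEG) is slower than (EG) by a logarithmic factor. In exchange it follows the actual trajectory of \eqref{eq:PP}: adding up the errors of the individual steps shows that $\bigO(T\log(TR/\epsilon))$ gradient calls give $p_1,\dots,p_T$ within distance $\epsilon$. This suggests the following question.
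\begin{center}
\emph{How many gradient calls are needed to follow the Proximal Point method for $T$ steps?}
\end{center}
Two things are unclear. One is whether errors really accumulate, so that longer runs need more accurate steps. The other is whether each step must pay for its own $\log(1/\epsilon)$ inner iterations, given that all steps involve the same function.

\subsubsection*{Our Contributions and Techniques}
We answer the question up to absolute constants, for the step-size of (CEG) and for all larger ones.

\begin{theorem}\label{t:main}
Let $\gamma\ge1/(2L)$, $T\ge1$ and $0<\epsilon\le R/30$. The number of gradient calls needed to compute $p_T$ within distance $\epsilon$ (Definition~\ref{d:complexity}) is
\[
\Theta\Big(\gamma LT\,\log\Big(2+\frac{R}{\epsilon\sqrt T}\Big)\Big).
\]
The upper bound is attained by a deterministic method that approximates all of $p_1,\dots,p_T$ on any domain. The lower bound holds for randomized algorithms on unconstrained problems.
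\end{theorem}

In particular, accuracy $R/\sqrt T$ costs no more than accuracy $R/30$, up to a constant factor. Below this threshold the logarithm is paid in every step, and no algorithm can amortize it.

The upper bound rests on two facts. First, if each inexact step ends with an extra-gradient update, then the errors add up \emph{in squares} when we compare with any trajectory of \eqref{eq:PP}. Second, if the inner loop starts from the extrapolated point $2z_t-z_{t-1}$, then its error is proportional to the second difference of the trajectory. The squared second differences of \eqref{eq:PP} remain summable after they are multiplied by $t$.

For the lower bound we make \eqref{eq:PP} execute a program. Two coordinates of each player move along a spiral and serve as a clock. A Moreau envelope reads the clock and applies a different quadratic form to the remaining coordinates at each time. The program solves $\Omega(T)$ linear systems and stores their solutions. Convexity limits each stored vector to size about $R/T$, so together they have size about $R/\sqrt T$, which matches the threshold of the upper bound.

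\begin{remark}
Approximating a proximal step by a contraction goes back to Nemirovski~\cite{N04}, and Piliouras et al.~\cite{PSS22} used it for learning in games. Starting the inner loop from an extrapolated point is standard for implicit integrators~\cite{HW96}. Our key inequality (Lemma~\ref{l:squares}) extends the classical extra-gradient estimate~\cite{N04,SS99} from a fixed comparison point to one that moves under \eqref{eq:PP}.
\end{remark}

\subsubsection*{Our Results}
\begin{itemize}
\item In Section~\ref{s:step} we show that the original (CEG), with a fixed number $k\ge6$ of inner iterations, stays within $5\cdot2^{-k}R$ of \eqref{eq:PP} forever.
\item In Section~\ref{s:upper} we prove the upper bound. For $\gamma=1/(2L)$, a total of $(7+j)T$ calls gives error at most $2^{-j}R/(3\sqrt T)$.
\item In Section~\ref{s:low} we show that accuracy $R/30$ already requires $\Omega(\gamma LT)$ calls.
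\item In Section~\ref{s:high} we show that $N$ calls leave an error of order at least $(R/\sqrt T)\exp(-\bigO(N/(\gamma LT)))$.
\end{itemize}
Sections~\ref{s:low} and~\ref{s:high} do not depend on Sections~\ref{s:step} and~\ref{s:upper}. We make no claim of optimality in fixed dimension or when $\gamma L\to0$.

\subsubsection*{Further Related Work}
\textbf{Inexact Proximal Point Methods:} Rockafellar~\cite{R76} allows summable errors. Summing the errors is also the source of the logarithmic factors in~\cite{CPSS23} and in the reproducible proximal method of Zhang et al.~\cite{ZYKH23}. Relative-error schemes with a correction step avoid such factors in \emph{convergence rates}~\cite{SS99,MS10,PMC25}, but these rates concern residuals and gaps, not the distance to the exact iterates. The closest result on trajectories that we know is due to Yoon and Ryu~\cite{YR22}. They show that the paths of several anchored extra-gradient methods merge with that of the anchored proximal method. The iteration \eqref{eq:PP} has no anchor to damp earlier errors.

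\textbf{Lower Bounds:} The standard lower bounds for smooth convex/concave problems~\cite{OX21,ZHZ22,GPDO20} concern finding a solution and use quadratic objectives. Unconstrained quadratics cannot give Theorem~\ref{t:main} (Remark~\ref{r:quadratic}). For a single linear system, tight lower bounds against randomized algorithms were proved by Derezi\'nski et al.~\cite{DEM26}, building on Chewi et al.~\cite{C24}, and Shamir~\cite{S26} gave a short proof. These results correspond to one proximal step. Our concern is how the costs of $T$ steps combine.

\section{Preliminaries}
Norms of vectors are Euclidean and $[z]_\D$ is the projection of $z$ onto $\D$. For matrices, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. The standard basis vectors are $e_1,e_2,\dots$. For a sequence $(z_t)_{t\ge0}$ we set $z_{-1}:=z_0$ and
\[
\Delta z_t:=z_{t+1}-z_t,\qquad \Delta^2z_t:=z_{t+1}-2z_t+z_{t-1}.
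\]
All constants hidden in $\bigO,\Omega,\Theta$ are absolute.

\begin{assumption}\label{a:main}
The function $f$ is differentiable and convex/concave, $F$ is $L$-Lipschitz on $\D$, and Problem~\eqref{eq:minmax} has a saddle point $z^\ast$ within distance $R$ of $z_0\in\D$.
\end{assumption}

Under this assumption $F$ is monotone, that is, $\ip{F(z)-F(z'),z-z'}\ge0$. Hence for every $\gamma>0$ the equation $p=[z-\gamma F(p)]_\D$ has a unique solution $p=\PP(z)$. The map $\PP$ fixes $z^\ast$ and is firmly nonexpansive~\cite{R76}: if $p=\PP(z)$ and $p'=\PP(z')$, then
\begin{equation}\label{eq:firm}
\norm{p-p'}^2+\norm{(z-p)-(z'-p')}^2\le\norm{z-z'}^2 .
\end{equation}
Throughout, $p_0=z_0$ and $p_{t+1}=\PP(p_t)$ denote the exact trajectory.

\begin{definition}\label{d:complexity}
A \emph{gradient call} at $z\in\D$ returns $f(z)$ and $F(z)$. An algorithm knows $\D,z_0,L,R,\gamma,T,\epsilon$ and may be adaptive and randomized. It \emph{computes $p_T$ within distance $\epsilon$ with $N$ calls} if, in every dimension and for every instance satisfying Assumption~\ref{a:main}, it makes at most $N$ calls and its output $\hat z$ satisfies $\norm{\hat z-p_T}\le\epsilon$ with probability at least $2/3$.
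\end{definition}

We will use the following estimate. Its proof is the last-iterate argument of~\cite{GPDO20} with one more term kept.

\begin{lemma}\label{l:differences}
$\sum_{t\ge0}\norm{\Delta p_t}^2\le R^2$ and $\sum_{t\ge0}(t+1)\norm{\Delta^2p_t}^2\le3R^2$.
\end{lemma}
\begin{proof}
For the first bound, apply \eqref{eq:firm} to $(p_t,z^\ast)$ and sum over $t$. Applying \eqref{eq:firm} to $(p_t,p_{t-1})$ gives $\norm{\Delta^2p_t}^2\le\norm{\Delta p_{t-1}}^2-\norm{\Delta p_t}^2$ for $t\ge1$. Since $\Delta^2p_0=\Delta p_0$, summation by parts bounds the second sum by $3\norm{\Delta p_0}^2+\sum_{t\ge1}\norm{\Delta p_t}^2\le3R^2$.
\end{proof}

\section{Error Propagation for Inexact Proximal Steps}\label{s:step}
This section describes the inexact steps that we use and shows how their errors combine.

\begin{definition}\label{d:step}
Let $z,w_0\in\D$ and $0<\theta\le1/12$. A point $z^+$ is a \emph{$\theta$-accurate step from $z$ with guess $w_0$} if there are $w\in\D$ and a \emph{residual} $\xi$ such that
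\[
w=[z-\gamma F(w)+\xi]_\D,\qquad z^+=[z-\gamma F(w)]_\D,\qquad \norm{\xi}\le\theta\,\norm{w_0-\PP(z)} .
\]
\end{definition}

\begin{lemma}\label{l:cost}
\emph{(i)} Let $\gamma\le1/(2L)$ and $w_m:=[z-\gamma F(w_{m-1})]_\D$ for $m\ge1$. Then $w_k$ is a $\theta$-accurate step whenever $3\cdot2^{-k}\le\theta$.

\emph{(ii)} For every $\gamma\ge1/(2L)$, a $\theta$-accurate step can be computed with $\bigO(\gamma L\log(1/\theta))$ calls.
\end{lemma}
\begin{proof}
For (i), take $w=w_{k-1}$ and $\xi=\gamma F(w_{k-1})-\gamma F(w_{k-2})$. The iterated map is a $\frac12$-contraction with fixed point $\PP(z)$, so
\[
\norm{\xi}\le2^{-(k-1)}\norm{w_1-w_0}\le2^{-(k-1)}\cdot\tfrac32\norm{w_0-\PP(z)} .
\]
Part (ii) is proved in Appendix~\ref{app:step}.
\end{proof}

Nonexpansiveness alone would let the distance to the exact trajectory grow by the size of the residual in each step. The next lemma shows that the \emph{squared} distance grows by at most the \emph{squared} residual.

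\begin{lemma}\label{l:squares}
Let $z,z^+,\xi$ be as in Definition~\ref{d:step}. Let $p\in\D$, $p^+=\PP(p)$ and $g:=(z-z^+)-(p-p^+)$. Then
\[
\norm{z^+-p^+}^2+\tfrac12\norm{g-\xi}^2\le\norm{z-p}^2+\norm{\xi}^2 .
\]
\end{lemma}
\begin{proof}
The three projections and the monotonicity of $F$ give
\begin{align*}
\ip{z-\gamma F(w)-z^+,\;z^+-p^+}&\ge0,&
\ip{z-\gamma F(w)+\xi-w,\;w-z^+}&\ge0,\\
\ip{p-\gamma F(p^+)-p^+,\;p^+-w}&\ge0,&
\gamma\ip{F(w)-F(p^+),\;w-p^+}&\ge0 .
\end{align*}
When we add these four inequalities, all terms containing $F$ cancel. With $d:=z^+-p^+$ and $e:=z^+-w$, what remains is $\ip{g,d-e}\ge\ip{e+\xi,e}$. Since $z-p=d+g$,
\begin{align*}
\norm{z-p}^2-\norm{d}^2=\norm{g}^2+2\ip{g,d}
&\ge\norm{g}^2+2\ip{g,e}+2\norm{e}^2+2\ip{\xi,e}\\
&=\norm{g+e}^2+\norm{e+\xi}^2-\norm{\xi}^2\\
&\ge\tfrac12\norm{g-\xi}^2-\norm{\xi}^2 .\qedhere
\end{align*}
\end{proof}

We record two consequences. Taking $p=z$ gives $\norm{z^+-\PP(z)}\le\norm{\xi}$. Hence $\norm{\xi}\le\theta(\norm{w_0-z^+}+\norm{\xi})$, and so
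\begin{equation}\label{eq:residual}
\norm{\xi}\le\tfrac{12}{11}\,\theta\,\norm{w_0-z^+}.
\end{equation}
Next, suppose that $z_1,\dots,z_T$ are produced from $z_0$ by steps with residuals $\xi_0,\dots,\xi_{T-1}$. Put $E:=(\sum_{t<T}\norm{\xi_t}^2)^{1/2}$ and $g_t:=\Delta p_t-\Delta z_t$. Telescoping Lemma~\ref{l:squares} gives $\norm{z_t-p_t}^2\le E^2$ for $t\le T$ and $\sum_{t<T}\norm{g_t-\xi_t}^2\le2E^2$. Therefore
\begin{equation}\label{eq:energy}
\max_{t\le T}\norm{z_t-p_t}\le E,\qquad
\Big(\sum_{t<T}\norm{g_t}^2\Big)^{1/2}\le(1+\sqrt2)E\le\tfrac52E .
\end{equation}
This already shows that the number of inner iterations of (CEG) need not depend on the horizon.

\begin{corollary}\label{c:cold}
Let $(z_t)$ be generated by \emph{(CEG)} with $\gamma=1/(2L)$ and $k\ge6$ inner iterations started at $w_0=z_t$. Then $\norm{z_t-p_t}\le5\cdot2^{-k}R$ for all $t\ge0$.
\end{corollary}
\begin{proof}
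Fix $T$ and let $\theta=3\cdot2^{-k}\le1/12$. By \eqref{eq:residual}, $\norm{\xi_t}\le\frac{12}{11}\theta\norm{\Delta p_t-g_t}$. Lemma~\ref{l:differences} and \eqref{eq:energy} give $E\le\frac{12}{11}\theta(R+\frac52E)\le\frac{12}{11}\theta R+\frac5{22}E$. Thus $E\le\frac{24}{17}\theta R\le5\cdot2^{-k}R$.
\end{proof}

\section{Upper Bound via Warm Starts}\label{s:upper}
In this section we gain a further factor of $\sqrt T$. We start the inner loop at an extrapolated point and spend slightly more effort on the early steps, where the trajectory can bend more.

\begin{algorithm}[H]
\caption{Warm-Started Clairvoyant Extra-Gradient}\label{alg:warm}
\begin{algorithmic}[1]
\State \textbf{Input:} $z_0\in\D$, step-size $\gamma$, horizon $T$, integer $j\ge0$
\State $z_{-1}\gets z_0$, \quad $\theta\gets2^{-j}/12$
\For{$t=0,\dots,T-1$}
\State $w_0\gets[2z_t-z_{t-1}]_\D$, \quad $\theta_t\gets\theta\sqrt{(t+1)/T}$
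\State $z_{t+1}\gets$ a $\theta_t$-accurate step from $z_t$ with guess $w_0$ \Comment{Lemma~\ref{l:cost}}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
The iterates of Algorithm~\ref{alg:warm} satisfy
\[
\max_{t\le T}\norm{z_t-p_t}\le\frac{2^{-j}R}{3\sqrt T}.
\]
The algorithm makes at most $(7+j)T$ calls if $\gamma\le1/(2L)$, and $\bigO((1+j)\gamma LT)$ calls if $\gamma\ge1/(2L)$.
\end{theorem}
\noindent The upper bound of Theorem~\ref{t:main} follows by taking the least $j\ge0$ with $2^{-j}R/(3\sqrt T)\le\epsilon$.

\begin{proof}
Since $z_{t+1}\in\D$, the guess in step $t$ satisfies $\norm{w_0-z_{t+1}}\le\norm{\Delta^2z_t}$. Moreover $\Delta^2z_t=\Delta^2p_t-g_t+g_{t-1}$, where $g_{-1}=0$. Using \eqref{eq:residual} and $\theta_t\le\theta$, we get
\[
\norm{\xi_t}\le\frac{12}{11}\theta\Big(\sqrt{\tfrac{t+1}{T}}\,\norm{\Delta^2p_t}+\norm{g_t}+\norm{g_{t-1}}\Big).
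\]
Take the $\ell_2$ norm over $t<T$. By Lemma~\ref{l:differences} and \eqref{eq:energy},
\[
E\le\frac{12}{11}\theta\Big(\frac{\sqrt3R}{\sqrt T}+5E\Big)\le\frac{12\sqrt3}{11}\cdot\frac{\theta R}{\sqrt T}+\frac5{11}E .
\]
Hence $E\le2\sqrt3\,\theta R/\sqrt T\le2^{-j}R/(3\sqrt T)$, and \eqref{eq:energy} gives the error bound.

To count the calls, use $T^T/T!\le e^T$:
\[
\sum_{t<T}\Big\lceil\log_2\frac3{\theta_t}\Big\rceil\le T(1+j+\log_236)+\frac12\log_2\frac{T^T}{T!}\le(7+j)T .
\]
Both counts now follow from Lemma~\ref{l:cost}.
\end{proof}

\section{Lower Bound for Low Accuracy}\label{s:low}
In this section we show that \eqref{eq:PP} cannot be fast-forwarded, even at constant accuracy.

\begin{theorem}\label{t:low}
For $\gamma\ge1/(2L)$, computing $p_T$ within distance $R/30$ requires more than $\gamma LT/1200$ calls.
\end{theorem}

Here and in Section~\ref{s:high} all instances are unconstrained, and we write $q:=\gamma L\ge1/2$. If $f$ has trajectory $(p_t)$ for step-size $1$, then $z\mapsto(s^2/\gamma)f(z/s)$ has trajectory $(sp_t)$ for step-size $\gamma$. We may therefore assume that $\gamma=1$, that $L=q$, and that $R$ is any convenient constant.

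The unknown part of our instances is a symmetric matrix. We need the following form of the lower bound for linear systems (compare~\cite{C24,DEM26,S26}), which is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{l:linear}
Let $\kappa>0$, and let $m\ge1$ and $N\ge0$ be integers. There are $d\ge m$ and a random symmetric matrix $A\in\R^{d\times d}$ with $\norm{A}\le1$ such that the following holds for $X:=(I+\kappa^2A^2)^{-1}[e_1,\dots,e_m]$. If a randomized algorithm accesses $A$ through at most $N$ adaptive matrix-vector products, then with probability at least $0.9$ its output $\hat X$ satisfies
\[
\norm{\hat X-X}_F\ge\frac{\sqrt m}{8}\exp\Big(-\frac{3+N/m}{\kappa}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Take $R=1$ and $z_0=0$, and consider an algorithm with $N\le qT/1200$ calls. If $qT<1200$, it makes no calls. For the two functions $f(x,y)=(x\mp1)^2/4$ on $\R\times\R$, the first coordinate of $p_T$ is $\pm(1-(2/3)^T)$. The algorithm fails on one of them with probability at least $1/2$.

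Otherwise let $\sigma=100/T$ and $\kappa=qT/200\ge6$. Take $A$ from Lemma~\ref{l:linear} for $m=1$ and $2N$ products, and set
\[
f(x,y)=\sigma\big(\tfrac12\norm{x}^2-\ip{e_1,x}+\kappa\ip{x,Ay}-\tfrac12\norm{y}^2\big).
\]
Then $F$ is $\sigma$-strongly monotone, and its Lipschitz constant is at most $\sigma(1+\kappa)\le q$. The saddle point has $x^\ast=(I+\kappa^2A^2)^{-1}e_1$ and $\norm{z^\ast}\le\norm{F(0)}/\sigma=1$. Strong monotonicity gives $\norm{p_T-z^\ast}\le(1+\sigma)^{-T}\le1/100$. A gradient call can be answered with two products with $A$, and $(3+2N)/\kappa\le1$. Thus, with probability at least $0.9$, we have $\norm{\hat z-p_T}\ge\frac1{8e}-\frac1{100}>\frac1{30}$.
\end{proof}

\begin{remark}\label{r:quadratic}
On unconstrained quadratics the logarithm \emph{can} be amortized. Let $F(z)=Mz+c$ and $\gamma=1/(2L)$. Then $p_T=z_0-h(\gamma M)\gamma F(z_0)$ with $h(s)=\sum_{t=1}^T(1+s)^{-t}$. We have $\norm{\gamma M}\le1/2$, $\norm{\gamma F(z_0)}\le R/2$, and $|h|\le T4^T$ on the circle $|s|=3/4$. By Cauchy's estimate, the first $n$ Taylor terms of $h$ give $p_T$ within $2RT4^T(2/3)^n$. So $\bigO(T+\log(R/\epsilon))$ calls suffice.
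\end{remark}

\section{Lower Bound for High Accuracy}\label{s:high}
In this section we show that general convex/concave functions allow no such saving.

\begin{theorem}\label{t:high}
There are absolute constants $c,C>0$ with the following property. For all $\gamma\ge1/(2L)$, $T\ge1$ and $N\ge0$, there is a random unconstrained instance satisfying Assumption~\ref{a:main} on which every algorithm with at most $N$ calls has, with probability at least $0.9$,
\[
\norm{\hat z-p_T}\ge\frac{cR}{\sqrt T}\exp\Big(-\frac{CN}{\gamma LT}\Big).
\]
\end{theorem}

This completes the proof of Theorem~\ref{t:main}. Indeed, put $s=R/(\epsilon\sqrt T)$. By Theorems~\ref{t:low} and~\ref{t:high}, a successful algorithm has $N\ge qT\max\{1/1200,\ C^{-1}\log(cs)\}$. This is $\Omega(qT\log(2+s))$, because $2+s\le(2+1/c)\max\{1,cs\}$.

The remainder of the section proves Theorem~\ref{t:high}, with $\gamma=1$, $L=q$ and $R=3$.

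\subsection{Building a Clock}
Identify $\R^2$ with $\mathbb C$, keeping the real inner product, and set
\[
\omega:=\frac1{64\sqrt T},\qquad\delta:=\frac{\omega^2}{32}=\frac{2^{-17}}{T},\qquad\tau:=1+2\omega^2+i\omega,\qquad a_t:=\tau^{-t}.
\]
The points $a_t$ are the positions of the clock. They lie in the unit disc and are well separated.

\begin{lemma}\label{l:spiral}
For $0\le s<t\le T$ we have $|a_s-a_t|\ge\omega/2$.
\end{lemma}
\begin{proof}
Write $\tau=e^{\alpha+i\varphi}$. Then $\omega^2\le\alpha\le3\omega^2$, $0<\varphi\le\omega$ and $\sin\varphi=\omega e^{-\alpha}$. In particular $e^{-\alpha T}\ge0.99$. With $n=t-s$ we get $|a_s-a_t|\ge0.99\,|1-\tau^{-n}|$. If $n\varphi\le\pi/2$, then $|1-\tau^{-n}|\ge\sin(n\varphi)\ge\sin\varphi\ge0.99\,\omega$. Otherwise $n\alpha\ge\alpha/\varphi\ge\omega$, and $|1-\tau^{-n}|\ge1-e^{-\omega}\ge0.99\,\omega$.
\end{proof}

A \emph{program} is a list of quadratic forms $Q_t(u)=\frac12\ip{u,M_tu}$ on $\R^n$, for $t=1,\dots,T$, with $0\preceq M_t\preceq\beta I$ and $\beta\ge1/8$. Given a program, define the open convex sets
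\[
\mathcal V:=\{u:\ Q_s(u)<\omega^4/100\text{ for all }s\},\qquad
\mathcal U_t:=\{a:\ |a-a_t|<\omega/16\}\times\mathcal V .
\]
By Lemma~\ref{l:spiral} the sets $\mathcal U_t$ are disjoint. The next lemma packs the whole program into one convex function.

\begin{lemma}\label{l:switch}
There is a convex function $G:\mathbb C\times\R^n\to\R$ with $2\beta$-Lipschitz gradient, which is even in $u$ and $\omega^2$-Lipschitz in $a$, such that for $t=1,\dots,T$,
\[
G(a,u)=\omega^2\ip{a_t,a}+Q_t(u)+\mathrm{const}\qquad\text{on }\mathcal U_t .
\]
\end{lemma}
\begin{proof}
Let $\hat Q_t$ be the quadratic form with matrix $M_t(I-M_t/(2\beta))^{-1}$, so that $0\le\hat Q_t\le2Q_t$. For $x=(a,u)$ define
\[
h_t(x):=\omega^2\big(\ip{a_t,a}-\tfrac12|a_t|^2\big)+\hat Q_t(u),\qquad
G(x):=\min_{x'}\Big\{\max_{1\le s\le T}h_s(x')+\beta\norm{x-x'}^2\Big\}.
\]
As a Moreau envelope, $G$ is convex with $2\beta$-Lipschitz gradient. It inherits evenness in $u$ and the Lipschitz bound in $a$ from the functions $h_s$.

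Fix $x\in\mathcal U_t$. The function $h_t(x')+\beta\norm{x-x'}^2$ is minimized at
\[
a'=a-\frac{\omega^2a_t}{2\beta},\qquad u'=u-\frac{M_tu}{2\beta},
\]
and its minimum equals $\omega^2\ip{a_t,a}+Q_t(u)+\mathrm{const}$. Since $\max_sh_s\ge h_t$ everywhere, it suffices to show that equality holds at $x'=(a',u')$.

Let $s\ne t$. We have $|a'-a_t|\le\omega/16+4\omega^2\le\omega/8$, and hence $|a'-a_s|\ge3\omega/8$. Also $Q_s(u-u')\le\norm{M_tu}^2/(8\beta)\le Q_t(u)/4$. The triangle inequality for $\sqrt{Q_s}$ then gives $\hat Q_s(u')\le2\cdot\frac94\cdot\frac{\omega^4}{100}$. Therefore
\[
h_t(x')-h_s(x')\ge\frac{\omega^2}2\big(|a'-a_s|^2-|a'-a_t|^2\big)-\hat Q_s(u')\ge\frac{\omega^4}{16}-\frac{9\omega^4}{200}>0 .\qedhere
\]
\end{proof}

Give the players the variables $x=(a,u)$ and $y=(b,v)$ in $\mathbb C\times\R^n$, and consider the convex/concave function
\[
f_0(a,u;b,v):=\frac{\omega^2}2\big(|a|^2-|b|^2\big)+\omega\ip{a,ib}+G(a,u)-G(b,v).
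\]

\begin{corollary}\label{c:clock}
The operator $F_0$ of $f_0$ is $(2\beta+\frac1{32})$-Lipschitz and has a zero of the form $(a^\ast,0;b^\ast,0)$ with norm at most $\sqrt2$. For $u,v\in\mathcal V$ and $1\le t\le T$,
\begin{equation}\label{eq:tick}
(I+F_0)(a_t,u;a_t,v)=\big(a_{t-1},\,u+\nabla Q_t(u);\ a_{t-1},\,v+\nabla Q_t(v)\big).
\end{equation}
\end{corollary}
\begin{proof}
The Lipschitz constant is at most $2\beta+\omega^2+\omega$. On the subspace $u=v=0$, the $u$- and $v$-components of $F_0$ vanish because $G$ is even in $u$. The other two components form an $\omega^2$-strongly monotone operator of $(a,b)$ whose norm at the origin is at most $\sqrt2\omega^2$. This gives the zero. Finally, by Lemma~\ref{l:switch}, the $a$- and $b$-components of $F_0(a_t,u;a_t,v)$ both equal $(2\omega^2+i\omega)a_t=a_{t-1}-a_t$, and the other two are $\nabla Q_t(u)$ and $\nabla Q_t(v)$.
\end{proof}

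Recall that $p_t$ is the \emph{unique} solution of $(I+F)(p_t)=p_{t-1}$. So if \eqref{eq:PP} starts with $a=b=1$, then by \eqref{eq:tick} it executes $Q_t$ at time $t$, as long as the resulting $u$ and $v$ lie in $\mathcal V$. We now choose a program and add a term that contains the matrix $A$ of Lemma~\ref{l:linear}, taken for $2N$ products. The function $f_0$ itself will not depend on $A$.

\subsection{Large Step-Sizes}
\begin{proof}[Proof of Theorem~\ref{t:high} for $q\ge30$]
Let $m=\lceil T/2\rceil$ and $\kappa=q/7$. Split $u=(w,r_1,\dots,r_m,s_1,\dots,s_m)$ into blocks in $\R^d$. These are a work block, $m$ input blocks and $m$ output blocks. Split $v=(w',r_1',\dots,s_m')$ in the same way. The program consists of the first $T$ of the forms
\[
Q_{2j-1}(u)=\tfrac12\norm{w-r_j}^2+\tfrac12\norm{2w-s_j}^2,\qquad Q_{2j}(u)=\tfrac12\norm{2w+s_j}^2\qquad(1\le j\le m),
\]
and we may take $\beta=7$. Set
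\[
f:=f_0+\tfrac q2\ip{w,Aw'} .
\]
This function is convex/concave, and its operator has Lipschitz constant at most $14+\frac1{32}+\frac q2\le q$. Start from $a=b=1$ and $r_j=\delta e_j$, with all other blocks zero. The zero in Corollary~\ref{c:clock} is a saddle point of $f$, at distance at most $2\sqrt2+\delta\sqrt T\le3$ from the start.

We now compute the trajectory. Write $\bw=(w,w')$, $\br=(r_j,r_j')$ and $\bs=(s_j,s_j')$. Let $S\bw:=\frac q2(Aw',-Aw)$, which is a skew-symmetric map. Suppose that $\bw=\bs=0$ and $\br=(\delta e_j,0)$ before step $2j-1$. By \eqref{eq:tick}, the equations of this step are
\begin{gather*}
\bw^++(\bw^+-\br^+)+2(2\bw^+-\bs^+)+S\bw^+=0,\\
\br^++(\br^+-\bw^+)=\br,\qquad\bs^++(\bs^+-2\bw^+)=0 .
\end{gather*}
Their solution is $\bw^+=\bs^+=(7I+2S)^{-1}\br$ and $\br^+=(\br+\bw^+)/2$. The equations of step $2j$ are
\[
\bw^{++}+2(2\bw^{++}+\bs^{++})+S\bw^{++}=\bw^+,\qquad\bs^{++}+(2\bw^{++}+\bs^{++})=\bs^+ .
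\]
Their solution is $\bw^{++}=0$ and $\bs^{++}=\bs^+/2$. Thus the even step clears the work block exactly, and the argument repeats for $j+1$. Blocks that do not appear in the equations of a step stay unchanged. Since $\norm{(7I+2S)^{-1}}\le1/7$, every block always has norm at most $\delta$. Hence every $Q_s$ is at most $\frac{13}2\delta^2<\omega^4/100$ at the computed $u$ and $v$. This justifies the use of \eqref{eq:tick}, so the computed sequence is the trajectory of \eqref{eq:PP}.

The first half of $(7I+2S)^{-1}(\delta e_j,0)$ is $\frac\delta7(I+\kappa^2A^2)^{-1}e_j$. So block $s_j$ of $p_T$ equals
\[
\frac{\delta}{14}(I+\kappa^2A^2)^{-1}e_j,
\]
except that the last block is twice this vector when $T$ is odd. An output $\hat z$ therefore yields a matrix $\hat X$ with $\norm{\hat X-X}_F\le\frac{14}\delta\norm{\hat z-p_T}$. A gradient call needs only the products $Aw$ and $Aw'$. By Lemma~\ref{l:linear}, with probability at least $0.9$,
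\[
\norm{\hat z-p_T}\ge\frac{\delta\sqrt m}{112}\exp\Big(-\frac{21}q-\frac{28N}{qT}\Big).
\]
The claim follows since $\delta\sqrt m=\Omega(1/\sqrt T)$.
\end{proof}

\subsection{Small Step-Sizes}
The program above needs a large Lipschitz constant to clear the work block. For small $q$ we give each step its own block and let the clock switch the matrix $A$ on and off.

\begin{proof}[Proof of Theorem~\ref{t:high} for $1/2\le q<30$]
Let $m=T$, split $u=(u^1,\dots,u^T)$ into blocks in $\R^d$, and take $Q_t(u)=\norm{u^t}^2/16$ and $\beta=1/8$. Let $K:=\{u:\max_t\norm{u^t}\le\delta\}\subset\mathcal V$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. For $(\alpha,w,s)\in\mathbb C\times\R^d\times\R$ put
\[
\psi(\alpha,w,s):=\tfrac12\,\chi\big(|\alpha|^2+\norm{w}^2+s^2\big)\,\norm{Aw}^2 .
\]
Since $\norm{A}\le1$, the Hessian of $\psi$ is bounded in norm by an absolute constant. For a small absolute constant $\eta>0$, let $\kappa=\sqrt{8\eta/9}$ and define
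\[
f:=f_0+\frac{\dist(u,K)^2}{16}+\eta\delta^2\sum_{t=1}^T\psi\Big(\frac{\omega(a-a_t)}\delta,\ \frac{u^t}\delta,\ \frac{\dist(u,K)}\delta\Big).
\]
On the support of the $t$-th summand, $|a-a_t|\le\sqrt3\,\omega/32$ and all blocks of $u$ have norm at most $3\delta$. So this support is a compact subset of $\mathcal U_t$, and the supports are disjoint.

\emph{Smoothness.} In the variables $\alpha=\omega(a-a_t)/\delta$ and $\tilde u=u/\delta$, the argument of $\chi$ is $|\alpha|^2+\norm{\tilde u^t}^2+\dist(\tilde u,K/\delta)^2$. Its gradient is $4$-Lipschitz, and is bounded by an absolute constant wherever the argument is at most $3$. Hence the $t$-th summand has a $C_0$-Lipschitz gradient in $(\alpha,\tilde u)$, for an absolute constant $C_0$. Since $\omega\le1$ and the supports are disjoint, the last term of $f$ has a $C_0\eta$-Lipschitz gradient in $(a,u)$. For small $\eta$, the Lipschitz constant of $F$ is at most $\frac14+\frac1{32}+\frac18+C_0\eta\le\frac12\le q$.

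\emph{Convexity.} The added terms do not involve $(b,v)$, so $f$ is concave in these variables. Convexity in $(a,u)$ is a local property, and it is clear outside the supports. On $\mathcal U_t$, Lemma~\ref{l:switch} shows that $f$ is an affine function of $(a,u)$ plus $\delta^2\Psi(\alpha,u^t/\delta,\dist(u,K)/\delta)$, where
\[
\Psi(\alpha,w,s):=\tfrac12|\alpha|^2+\tfrac1{16}\big(\norm{w}^2+s^2\big)+\eta\psi(\alpha,w,s).
\]
For small $\eta$ the function $\Psi$ is convex. It is even in $s$, and hence nondecreasing in $s\ge0$. Since $\dist(\cdot,K)$ is convex and nonnegative, the composition is convex.

\emph{Trajectory.} Start from $a=b=1$, $u^t=\delta e_t$ and $v=0$. The added terms have zero gradient at $u=0$, so as before there is a saddle point within distance $3$ of the start. At a point $(a_t,u)$ with $u\in K$, the gradient of the added terms is $\eta A^2u^t$ in block $t$ and zero in all other coordinates. By \eqref{eq:tick}, step $t$ advances the clock and replaces $u^t=\delta e_t$ by
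\[
\big(\tfrac98I+\eta A^2\big)^{-1}\delta e_t=\tfrac89\,\delta\,(I+\kappa^2A^2)^{-1}e_t .
\]
Nothing else changes, and $u$ stays in $K$. So the $u$-part of $p_T$ is $\frac89\delta X$.

In a gradient call, the value of $a$ leaves at most one summand that can be active. If it is the $t$-th, the call can be answered from $Au^t$ and $A^2u^t$. By Lemma~\ref{l:linear}, with probability at least $0.9$,
\[
\norm{\hat z-p_T}\ge\frac{\delta\sqrt T}9\exp\Big(-\frac{3+2N/T}\kappa\Big).
\]
The claim follows since $\kappa$ is an absolute constant and $q<30$.
\end{proof}

\appendix
\section{Omitted Proofs of Section~\ref{s:step}}\label{app:step}
Lemma~\ref{l:cost}(ii) asks for a small residual without an extra factor $\log(\gamma L)$. Such guarantees are known for anchored methods; see for instance~\cite{KG22}. For completeness we give a proof by recursive regularization~\cite{A18,CL24,LOZ23} that queries only feasible points. It uses one standard fact~\cite{T95}. If $H$ is $\sigma$-strongly monotone and $\ell$-Lipschitz on $\D$, then $\bigO(\ell/\sigma)$ steps of (EG) with step-size $1/(2\ell)$ halve the distance to the unique \emph{solution} $s=[s-H(s)]_\D$.

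\begin{proof}[Proof of Lemma~\ref{l:cost}(ii)]
Let $q=\gamma L$, $n=\lceil\log_2(1+q)\rceil$ and $H_0(w):=\gamma F(w)+w-z$. The solution for $H_0$ is $s_0=\PP(z)$. Running (EG) from $w_0$ with $\bigO(q\log(1/\theta))$ calls gives a point $v_0\in\D$ with
\[
r:=\norm{v_0-s_0}\le\tfrac\theta{14}\norm{w_0-s_0}.
\]
For $j=0,\dots,n-1$, run (EG) on $H_j$ from $v_j$ to get $v_{j+1}$ with $\norm{v_{j+1}-s_j}\le\frac14\norm{v_j-s_j}$. Then set $H_{j+1}(w):=H_j(w)+2^j(w-v_{j+1})$ and let $s_{j+1}$ be its solution. Since $H_j$ is $2^j$-strongly monotone and $(q+2^j)$-Lipschitz, these runs take $\sum_{j<n}\bigO(1+q2^{-j})=\bigO(q)$ calls.

The point $s_{j+1}$ is a proximal step for $H_j$ from $v_{j+1}$, so \eqref{eq:firm} gives $\norm{v_{j+1}-s_{j+1}}\le\norm{v_{j+1}-s_j}$. Hence $\norm{v_j-s_j}\le4^{-j}r$ and $\norm{v_{j+1}-v_j}\le\frac54\cdot4^{-j}r$.

Let $\ell=q+2^n\le2^{n+1}$ and $w:=[v_n-H_n(v_n)/\ell]_\D$. Then $\norm{w-s_n}\le2\norm{v_n-s_n}$, and downward induction gives $\norm{w-v_j}\le3\cdot4^{-j}r$ for all $j\le n$. The vector $\nu:=\ell(v_n-w)-H_n(v_n)$ lies in the normal cone of $\D$ at $w$. So $\xi:=H_0(w)+\nu$ satisfies $[z-\gamma F(w)+\xi]_\D=[w+\nu]_\D=w$. Finally,
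\[
\norm{\xi}\le\norm{H_n(w)+\nu}+\norm{H_n(w)-H_0(w)}
\le2\ell\norm{w-v_n}+\sum_{j=1}^n2^{j-1}\norm{w-v_j}\le12r+\tfrac32r\le14r .
\]
One more call gives $z^+=[z-\gamma F(w)]_\D$.
\end{proof}

\section{Omitted Proofs of Section~\ref{s:low}}\label{app:linear}
As in~\cite{C24,DEM26}, a random rotation reduces Lemma~\ref{l:linear} to a question about polynomials. We then apply the Bernstein--Walsh argument to a determinant, whose degree is controlled by the total number of products.

\begin{proof}[Proof of Lemma~\ref{l:linear}]
Let $\rho(\lambda):=1+\kappa^2\lambda^2$.

\emph{Step 1: the spectrum.} Choose $r\in(0,1)$ with $1/r-r=2/\kappa$, so that $\log(1/r)=\operatorname{arsinh}(1/\kappa)\le1/\kappa$. The map $\lambda(\zeta)=(\zeta+1/\zeta)/2$ sends the unit circle to $[-1,1]$ and sends $\zeta_0=-ir$ to $i/\kappa$. Let $\nu$ be the image under this map of the Poisson probability measure of $\zeta_0$ on the circle. If $h$ is a polynomial of degree at most $k$, then $\zeta^kh(\lambda(\zeta))$ is a polynomial in $\zeta$. The logarithm of its modulus is subharmonic, so
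\begin{equation}\label{eq:BW}
\int\log|h|\,d\nu\ge\log|h(i/\kappa)|-k/\kappa .
\end{equation}
On the circle we have $\rho(\lambda(\zeta))=|1+r^2\zeta^2|^2/(1-r^2)^2$. The logarithm of the right side is harmonic on the closed disc, and evaluating it at $\zeta_0$ gives
\begin{equation}\label{eq:rho}
\int\log\rho\,d\nu=2\log(1+r^2)\le\log4 .
\end{equation}
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ have independent entries of law $\nu$. Let $O$ be an independent Haar orthogonal matrix, and set $A:=O^\top\Lambda O$.

\emph{Step 2: reduction to polynomials.} Fix the random bits of the algorithm, and assume without loss of generality that it makes exactly $N$ queries $x_1,\dots,x_N$. Let $n=2m+N$, and let $\Gamma\in\R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries, independent of $\Lambda$.

We sample $O$ gradually. If $O$ has been revealed on a subspace $W$, then conditionally it is a uniformly random isometry from $W^\perp$ to $(OW)^\perp$. To reveal $Ox$ for $x\notin W$, we map the normalized projection of $x$ on $W^\perp$ to the normalized projection on $(OW)^\perp$ of the next unused column of $\Gamma$. To reveal $O^\top y$, we proceed symmetrically with separate randomness, which replaces $OW$ by $OW+\operatorname{span}(y)$.

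First reveal $Oe_1,\dots,Oe_m$. For each query reveal $y_k:=Ox_k$ and then the answer $O^\top(\Lambda y_k)$. At the end reveal $O\hat X$. This uses at most $n$ columns of $\Gamma$. At all times, $OW$ lies in the span of the columns of $\Gamma$ and of the vectors $\Lambda y_k$ of the queries already answered. With $Y=[y_1,\dots,y_N]$, there are thus random matrices $B,B',U,U'$ and $C\in\R^{m\times m}$, with $U$ strictly upper triangular, such that
\[
Y=\Gamma B+\Lambda YU,\qquad O\hat X=\Gamma B'+\Lambda YU',\qquad O[e_1,\dots,e_m]=\Gamma\begin{bmatrix}C\\0\end{bmatrix}.
\]
Solve these equations row by row. If $\Gamma_l$ is row $l$ of $\Gamma$, then row $l$ of $O(X-\hat X)$ is $\Gamma_lZ(\lambda_l)$, where
\[
Z(\lambda):=\frac1{\rho(\lambda)}\begin{bmatrix}C\\0\end{bmatrix}-B'-\lambda B(I-\lambda U)^{-1}U' .
\]
Since $U$ is nilpotent, the entries of $Z$ lie in the fixed finite-dimensional space $V=\operatorname{span}\{1/\rho,1,\lambda,\dots,\lambda^N\}$.

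By the law of large numbers, as $d\to\infty$ the quadratic form $\phi\mapsto\sum_l(\Gamma_l\phi(\lambda_l))^2$ on $V^n$ converges in probability to the positive definite form $\int\norm{\phi}^2d\nu$. Choose $d$ so that, with probability at least $0.9$, the first form lies between $\frac12$ and $2$ times the second for all $\phi$ simultaneously. This event depends only on $(\Lambda,\Gamma)$, so the choice of $d$ does not depend on the algorithm. We work on this event from now on.

Let a subscript $0$ denote the first $m$ rows of a matrix. Applying the lower estimate to the columns of $Z$ gives
\begin{equation}\label{eq:gram}
\norm{\hat X-X}_F^2\ge\frac12\int\norm{Z_0}_F^2\,d\nu .
\end{equation}
The columns of $O[e_1,\dots,e_m]$ are orthonormal, so the upper estimate for constant $\phi$ gives $\norm{v}^2\le2\norm{Cv}^2$ for all $v\in\R^m$. Hence $|\det C|\ge2^{-m/2}$.

\emph{Step 3: the determinant.} Since $\det(I-\lambda U)=1$, the Schur complement formula gives
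\[
h(\lambda):=\det\big(\rho(\lambda)Z_0(\lambda)\big)=\det\begin{bmatrix}I-\lambda U&U'\\ \lambda\rho(\lambda)B_0&C-\rho(\lambda)B'_0\end{bmatrix}.
\]
The first $N$ rows have degree at most $1$ and the last $m$ rows have degree at most $3$. So $h$ is a polynomial of degree at most $N+3m$. Also $h(i/\kappa)=\det C$, because $\rho(i/\kappa)=0$. By \eqref{eq:BW} and \eqref{eq:rho},
\[
\frac2m\int\log|\det Z_0|\,d\nu\ge-\log2-2\log4-\frac{2(3+N/m)}\kappa .
\]
The AM--GM inequality for the squared singular values gives $\norm{Z_0}_F^2\ge m|\det Z_0|^{2/m}$. Together with Jensen's inequality and \eqref{eq:gram}, this yields
\[
\norm{\hat X-X}_F^2\ge\frac m{64}\exp\Big(-\frac{2(3+N/m)}\kappa\Big).\qedhere
\]
\end{proof}

\end{document}
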